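\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[top=3.0cm,bottom=3.0cm,left=2.2cm,right=2.2cm]{geometry}

\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\fb}{\boldsymbol{b}}
\newcommand{\fs}{\boldsymbol{s}}
\newcommand{\fu}{\boldsymbol{u}}
\newcommand{\fv}{\boldsymbol{v}}
\newcommand{\fw}{\boldsymbol{w}}
\newcommand{\fx}{\boldsymbol{x}}
\newcommand{\fy}{\boldsymbol{y}}
\newcommand{\fz}{\boldsymbol{z}}
\newcommand{\fzero}{\boldsymbol{0}}
\newcommand{\bg}{\boldsymbol{\gamma}}
\newcommand{\ev}{\mathrm{ev}}
\newcommand{\od}{\mathrm{od}}

\begin{document}

\title[A short proof of eigenvalue bounds for block-triangular preconditioners]
{A short proof of the eigenvalue bounds for symmetric multiple saddle-point
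matrices with block-triangular preconditioners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the eigenvalue bounds of Bergamaschi, Bergamaschi and
Pearson for block-tridiagonal multiple saddle-point matrices with inexact
block-triangular preconditioners. As in their work, the number of blocks is
arbitrary, the leading block and the approximate Schur complements are positive
definite, the other diagonal blocks are semi-definite with alternating signs,
and the subdiagonal blocks have full row rank. A rescaling and an even--odd
reordering show that each non-real eigenvalue solves a real quadratic equation,
which places it in the disc $|\lambda-1|<1$ and gives their refined estimates.
The bounds for the real eigenvalues follow from the monotonicity of a scalar
pivot recurrence.
\end{abstract}
\maketitle

\section{Introduction}
\label{sec:intro}

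Let $N\ge1$. This note concerns the multiple saddle-point system
\begin{equation}\label{system}
\mathcal A\fz=\fb,\qquad
\mathcal A=\begin{bmatrix}
A_0&B_1^\top\\
B_1&-A_1&\ddots\\
&\ddots&\ddots&B_N^\top\\
&&B_N&(-1)^NA_N
\end{bmatrix}.
\end{equation}
Throughout, the blocks are real, $A_0$ is symmetric positive definite,
$A_1,\dots,A_N$ are symmetric positive semi-definite, and each $B_k$ has full
row rank.

A standard way to accelerate GMRES on \eqref{system} is to use a
block-triangular preconditioner $\mathcal P$ built from positive definite
approximations of the Schur complements. The spectrum of
$\mathcal P^{-1}\mathcal A$ was studied for $N=1$ by Simoncini \cite{Sim04}
(see also \cite{Ber12}), and for $N=2$ in \cite{BBMH24,BFM26}. A different
triangular preconditioner for three blocks is analyzed in \cite{LH26}.

The case of general $N$ is due to Bergamaschi, Bergamaschi and Pearson
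\cite{BBP26}, whose proof is the only earlier one that we know. Their result
has three parts. The non-real eigenvalues lie in the open disc of center $1$
and radius $1$, with a refinement in terms of the eigenvector
\cite[Thm.~1]{BBP26}. The real eigenvalues are enclosed by the roots of a
sequence of parametric polynomials $V_k$ \cite[Thm.~2]{BBP26}. Finally, the
outermost of these roots, on each side of $1$, occur at explicit values of the
parameters \cite[Thms.~3--5]{BBP26}.

We prove all three parts from elementary linear algebra, with two
simplifications.
\begin{itemize}
\item For the non-real eigenvalues, \cite{BBP26} derives an identity involving
all $N+1$ blocks, separates its real and imaginary parts, and studies a
polynomial whose degree grows with $N$. Eigenvectors with vanishing blocks are
handled separately. We show that, for $\lambda\ne1$, the problem is a
\emph{two-block} problem after rescaling. It then suffices to evaluate one
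quadratic at three points.
\item For the extremal roots, \cite{BBP26} uses a reduction to the vertices of
the parameter box, a second family of polynomials defined by the reversed
recurrence, and four lemmas about the two families. We use the ratios
$V_{k+1}/V_k$ instead. The signs of three partial derivatives then determine
all the parameters, at both ends of the spectrum.
\end{itemize}
For the middle part we keep the block elimination of \cite{BBP26}, and only
shorten the argument.

The devices that we use have classical sources. The rescaling is the one behind
Young's theory of consistent orderings \cite{You54,Var59}. Rayleigh quotient
arguments for two blocks are standard \cite{Sim04,Ber12}. Ratios of consecutive
minors are the usual tool for counting eigenvalues of tridiagonal matrices
\cite{Fer07}, and the principle that a recurrence using each parameter once can
be bounded exactly, step by step, belongs to interval analysis \cite{Moo66}.
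Monotonicity of a rational function in its parameters is also used in
\cite{BB26}, for arrow-shaped matrices with block-diagonal preconditioners.

Section~\ref{sec:prec} sets up the eigenvalue problem.
Sections~\ref{sec:complex}, \ref{sec:real} and \ref{sec:roots} prove the three
parts in turn, and Section~\ref{sec:conc} concludes. Numerical tests of the
bounds can be found in \cite[Sec.~6]{BBP26}.

\section{Block-triangular preconditioner}
\label{sec:prec}

Given symmetric positive definite matrices $\widehat S_0,\dots,\widehat S_N$,
let
\[
\mathcal P=\begin{bmatrix}
\widehat S_0&B_1^\top\\
&-\widehat S_1&\ddots\\
&&\ddots&B_N^\top\\
&&&(-1)^N\widehat S_N
\end{bmatrix}.
\]
In practice $\widehat S_0\approx A_0$ and
$\widehat S_k\approx A_k+B_k\widehat S_{k-1}^{-1}B_k^\top$, but the proofs do
not need this. Put
\[
E_k=\widehat S_k^{-1/2}A_k\widehat S_k^{-1/2},\qquad
R_k=(-1)^k\,\widehat S_k^{-1/2}B_k\widehat S_{k-1}^{-1/2}.
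\]
Let $\alpha_E^{(k)},\beta_E^{(k)}$ be the smallest and largest eigenvalues of
$E_k$, and $\alpha_R^{(k)},\beta_R^{(k)}$ those of $R_kR_k^\top$. Our
assumptions give $\alpha_E^{(0)}>0$, $\alpha_E^{(k)}\ge0$ and
$\alpha_R^{(k)}>0$.

In the equation $\mathcal A\fz=\lambda\mathcal P\fz$, substitute
$\fu_k=\widehat S_k^{1/2}\fz_k$ and multiply block row $k$ by
$(-1)^{k+1}\widehat S_k^{-1/2}$. This shows that $\lambda$ is an eigenvalue of
$\mathcal P^{-1}\mathcal A$ if and only if
\begin{equation}\label{eig}
(\lambda I-E_k)\fu_k=R_k\fu_{k-1}+(\lambda-1)R_{k+1}^\top\fu_{k+1},
\qquad k=0,\dots,N,
\end{equation}
has a solution $\fu=(\fu_0,\dots,\fu_N)\ne\fzero$. Here and below, terms with a
block index outside $0,\dots,N$ are omitted. The notation differs from that of
\cite{BBP26} in two ways: the blocks of $\fu$ are numbered from $0$, and $R_k$
carries a sign, which does not affect $R_kR_k^\top$.

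\section{Complex eigenvalues}
\label{sec:complex}

We first reduce \eqref{eig} to two blocks. Write
$E_\ev=\operatorname{diag}(E_0,E_2,\dots)$ and
$E_\od=\operatorname{diag}(E_1,E_3,\dots)$.

\begin{Lemma}\label{lem:two}
Let $\fu$ solve \eqref{eig} with $\lambda\ne1$, and set
\[
\fw_k=(\lambda-1)^{\lfloor k/2\rfloor}\fu_k,\qquad
\fx=(\fw_0,\fw_2,\dots),\qquad \fy=(\fw_1,\fw_3,\dots).
\]
There is a real matrix $F$ such that
\begin{equation}\label{two}
(\lambda I-E_\ev)\fx=(\lambda-1)F^\top\fy,\qquad
(\lambda I-E_\od)\fy=F\fx .
\end{equation}
\end{Lemma}

\begin{proof}
Multiplying equation $k$ of \eqref{eig} by $(\lambda-1)^{\lfloor k/2\rfloor}$
gives
\[
(\lambda I-E_k)\fw_k=
\begin{cases}
(\lambda-1)\,(R_k\fw_{k-1}+R_{k+1}^\top\fw_{k+1}),&k\text{ even},\\
R_k\fw_{k-1}+R_{k+1}^\top\fw_{k+1},&k\text{ odd}.
\end{cases}
\]
The map $\fw\mapsto(R_k\fw_{k-1}+R_{k+1}^\top\fw_{k+1})_k$ is real symmetric and
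exchanges the even and odd blocks. Take $F$ to be its even-to-odd part.
\end{proof}

\begin{Theorem}\label{thm:complex}
Let $\lambda\notin\R$ and let $\fu$ solve \eqref{eig} with $\|\fu\|=1$. Then
$\delta:=\alpha_E^{(0)}\|\fu_0\|^2+\alpha_E^{(1)}\|\fu_1\|^2$ is positive, and
\[
|\lambda-1|^2<1-\delta,\qquad \operatorname{Re}\lambda>\frac{\delta}{2}.
\]
In particular, an eigenvalue whose unit eigenvector has $\delta\ge1$ is real.
\end{Theorem}

\begin{proof}
Each $R_k^\top$ is injective, so $\fu_0=\fzero$ would force
$\fu_1=\dots=\fu_N=\fzero$ in \eqref{eig}. Hence $\fu_0\ne\fzero$, $\delta>0$
and $\fx\ne\fzero$. Also $\fy\ne\fzero$, since otherwise $\lambda$ would be an
eigenvalue of the symmetric matrix $E_\ev$. Define
\[
\gamma_\ev=\frac{\fx^*E_\ev\fx}{\|\fx\|^2}>0,\qquad
\gamma_\od=\frac{\fy^*E_\od\fy}{\|\fy\|^2}\ge0,\qquad
\rho=\frac{|\fy^*F\fx|^2}{\|\fx\|^2\|\fy\|^2}\ge0,
\]
where $\gamma_\ev>0$ because $\fu_0^*E_0\fu_0>0$. Premultiply the two equations
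\eqref{two} by $\fx^*$ and $\fy^*$, and take their product. The result is that
$\lambda$ is a root of the real monic quadratic
\[
p(t)=(t-\gamma_\ev)(t-\gamma_\od)-\rho\,(t-1).
\]
Thus $p(t)=|t-\lambda|^2>0$ for every real $t$. The choices $t=\gamma_\ev$,
$t=\gamma_\od$ and $t=1$ give
\begin{equation}\label{radius}
\gamma_\ev<1,\qquad\gamma_\od<1,\qquad
|\lambda-1|^2=(1-\gamma_\ev)(1-\gamma_\od).
\end{equation}
Consequently $1-|\lambda-1|^2$ is at least $\gamma_\ev$ and strictly greater
than $\gamma_\od$. In particular $|\lambda-1|<1$, so
$\|\fx\|^2+\|\fy\|^2\le\|\fu\|^2=1$. Since $\fw_0=\fu_0$, $\fw_1=\fu_1$ and all
the $E_k$ are positive semi-definite,
\[
\delta\le\gamma_\ev\|\fx\|^2+\gamma_\od\|\fy\|^2<1-|\lambda-1|^2 .
\]
Finally, $2\operatorname{Re}\lambda=|\lambda|^2+1-|\lambda-1|^2>\delta$.
\end{proof}

This is \cite[Thm.~1]{BBP26}, including its extension to eigenvectors with
vanishing blocks in \cite[Rem.~1]{BBP26}.

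\begin{Remark}\label{rem:radius}
Let $\alpha_\ev$ and $\alpha_\od$ be the smallest eigenvalues of $E_\ev$ and
$E_\od$. By \eqref{radius}, non-real eigenvalues can exist only if both are
less than $1$, and they then satisfy
\[
|\lambda-1|^2\le(1-\alpha_\ev)(1-\alpha_\od).
\]
This bound is known for $N=1$; see \cite{Ber12} and \cite[Rem.~3]{BBP26}. For
general $N$ it improves the bound $1-\alpha_\od$ of \cite[Rem.~2]{BBP26}
whenever $\alpha_\ev>0$.
\end{Remark}

\section{Intervals of real eigenvalues}
\label{sec:real}

Let $\Gamma$ be the box of parameter vectors
$\bg=(e_0,\dots,e_N,r_1,\dots,r_N)$ with
\[
e_k\in[\alpha_E^{(k)},\beta_E^{(k)}],\qquad
r_k\in[\alpha_R^{(k)},\beta_R^{(k)}].
\]
The polynomials of \cite[Def.~1]{BBP26} are the following.

\begin{Definition}
For $\bg\in\Gamma$, define $V_k=V_k(t,\bg)$ by
\begin{equation}\label{V}
V_0=1,\qquad V_1=t-e_0,\qquad
V_{k+1}=(t-e_k)V_k-(t-1)r_kV_{k-1},\quad 1\le k\le N.
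\end{equation}
Let $\cZ_k$ be the set of all real roots of $V_1,\dots,V_k$ as $\bg$ ranges
over $\Gamma$, with $\cZ_0=\emptyset$.
\end{Definition}

Each $V_k$ is monic of degree $k$ in $t$. Since $\Gamma$ is compact, so is
$\cZ_k$. We work with the ratios $q_k=V_{k+1}/V_k$, which are defined on all of
$\Gamma$ when $t\notin\cZ_k$, and satisfy
\begin{equation}\label{q}
q_0=t-e_0,\qquad q_k=t-e_k-\frac{(t-1)\,r_k}{q_{k-1}}.
\end{equation}
Observe that $q_{k-1}$ does not involve $e_k$ or $r_k$.

\begin{Theorem}\label{thm:real}
Every real eigenvalue of $\mathcal P^{-1}\mathcal A$ belongs to $\cZ_{N+1}$,
and $\cZ_{N+1}\subset(0,\infty)$.
\end{Theorem}

\begin{proof}
Fix a real $t\notin\cZ_{N+1}$. As $\Gamma$ is connected, each range
$J_k=\{q_k(t,\bg):\bg\in\Gamma\}$ is an interval, and it does not contain $0$.
Block elimination in \eqref{eig}, with $\lambda=t$, has the symmetric pivots
\[
Y_0=tI-E_0,\qquad Y_k=tI-E_k-(t-1)R_kY_{k-1}^{-1}R_k^\top .
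\]
We claim that the spectrum of $Y_k$ lies in $J_k$. This is clear for $k=0$. If
it holds for $k-1$, then $Y_{k-1}$ is invertible, and the Rayleigh quotients of
$Y_{k-1}^{-1}$ lie in the interval $1/J_{k-1}$. For a real unit vector $\fv$
and $\fs=R_k^\top\fv\ne\fzero$ we have
\[
\fv^\top Y_k\fv=t-\fv^\top E_k\fv
-(t-1)\,\bigl(\fv^\top R_kR_k^\top\fv\bigr)\,
\frac{\fs^\top Y_{k-1}^{-1}\fs}{\fs^\top\fs}.
\]
The three Rayleigh quotients on the right are admissible values of $e_k$, $r_k$
and $1/q_{k-1}$, which can be chosen independently. By \eqref{q},
$\fv^\top Y_k\fv\in J_k$, and the claim follows. Thus every pivot is
invertible, and $t$ is not an eigenvalue.

If $t\le0$, then \eqref{q} gives $q_0,\dots,q_N<0$ by induction, for every
$\bg\in\Gamma$. Hence no $V_k$ vanishes at $t$.
\end{proof}

The set $\mathcal I_{\le N+1}$ of \cite{BBP26} is a union of intervals that
contains $\cZ_{N+1}$, so Theorem~\ref{thm:real} gives \cite[Thm.~2]{BBP26}.

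\section{Bounds for the extremal real roots of $V_{k+1}$}
\label{sec:roots}

Let $0\le k\le N$. Both extremal problems are settled by the following lemma.

\begin{Lemma}\label{lem:mono}
Let $t\in\R$ and $0\le j\le k$, and regard $q_k(t,\cdot)$ as a function on
$\Gamma$.
\begin{enumerate}
\item[(i)] If $t>\max(\cZ_k\cup\{1\})$, then $q_k$ is strictly decreasing in
$e_j$ and $r_j$.
\item[(ii)] If $t<\min(\cZ_k\cup\{1\})$, then $q_k$ is strictly decreasing in
$e_j$ and $r_j$ when $k-j$ is even, and strictly increasing when $k-j$ is odd.
\end{enumerate}
(There is no parameter $r_0$.)
\end{Lemma}

\begin{proof}
For $i\le k$, the monic polynomial $V_i$ is positive at $t$ in case (i), and
has the sign $(-1)^i$ in case (ii). In both cases $q_0,\dots,q_{k-1}$ therefore
have the sign of $t-1$. From \eqref{q},
\[
\frac{\partial q_i}{\partial e_i}=-1,\qquad
\frac{\partial q_i}{\partial r_i}=-\frac{t-1}{q_{i-1}}<0,\qquad
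\frac{\partial q_i}{\partial q_{i-1}}=\frac{(t-1)\,r_i}{q_{i-1}^2}.
\]
By the chain rule, the derivatives of $q_k$ with respect to $e_j$ and $r_j$
have the sign of $-(t-1)^{k-j}$.
\end{proof}

\subsection{Largest root}

Let $\bg^+\in\Gamma$ have every parameter at its upper endpoint.

\begin{Theorem}\label{thm:max}
Suppose that $\xi=\max\cZ_{k+1}>1$. Then $\xi$ is the largest real root of
$V_{k+1}(\cdot,\bg^+)$. Moreover, $V_{k+1}(\xi,\bg)=0$ only if $\bg$ agrees
with $\bg^+$ in $e_0,\dots,e_k,r_1,\dots,r_k$.
\end{Theorem}

\begin{proof}
For every $\bg\in\Gamma$, the monic polynomials $V_0,\dots,V_{k+1}$ have no
root to the right of $\xi$, so they are non-negative at $\xi$. At this point
\eqref{V} gives
\[
(\xi-e_j)V_j=V_{j+1}+(\xi-1)r_jV_{j-1},\qquad 1\le j\le k,
\]
so $V_{j-1}>0$ implies $V_j>0$. Starting from $V_0=1$, we obtain
$\xi\notin\cZ_k$. Hence $q_k(\xi,\cdot)$ is non-negative on $\Gamma$ and
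vanishes somewhere. Its zeros are thus its minimizers, which are given by
Lemma~\ref{lem:mono}(i).
\end{proof}

If the largest real root of $V_{k+1}$ over $\Gamma$ exceeds $1$, then
Theorem~\ref{thm:max} applies and shows that this root is $\xi$. This is
\cite[Thm.~3]{BBP26}.

\subsection{Smallest root}

Let $\bg_k^-\in\Gamma$ have $e_j$ and $r_j$ at their lower endpoints when $k-j$
is even, and at their upper endpoints when $k-j$ is odd.

\begin{Theorem}\label{thm:min}
Suppose that $\xi=\min\cZ_{k+1}<1$ and $\xi\notin\cZ_k$. Then $\xi$ is the
smallest real root of $V_{k+1}(\cdot,\bg_k^-)$. Moreover, $V_{k+1}(\xi,\bg)=0$
only if $\bg$ agrees with $\bg_k^-$ in $e_0,\dots,e_k,r_1,\dots,r_k$.
\end{Theorem}

\begin{proof}
For every $\bg\in\Gamma$, neither $V_k$ nor $V_{k+1}$ has a root to the left of
$\xi$. So $(-1)^kV_k(\xi,\bg)>0$ and $(-1)^{k+1}V_{k+1}(\xi,\bg)\ge0$. Hence
$q_k(\xi,\cdot)$ is non-positive on $\Gamma$ and vanishes somewhere. Its zeros
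are thus its maximizers, which are given by Lemma~\ref{lem:mono}(ii).
\end{proof}

\begin{Remark}
Theorem~\ref{thm:min} is \cite[Thms.~4 and 5]{BBP26}. There, the smallest root
$\xi<1$ of $V_{k+1}$ over $\Gamma$ is assumed to lie outside
$\mathcal I_{\le k}$. The proofs in \cite{BBP26}, and the intervals of
\cite[Rem.~6]{BBP26}, take this to mean that $\xi$ lies to the \emph{left} of
all roots of $V_1,\dots,V_k$, which is our hypothesis. That reading is needed.
For example, take $k=1$, $e_0=r_1=\frac14$ and $e_1\in[1,2]$. Then $V_2>0$ for
$t\le\frac14$. The roots of $V_2$ are $\frac12$ and $1$ when $e_1=1$, whereas
$V_2(\frac12)=-\frac14$ when $e_1=2$. The smallest root over $\Gamma$ therefore
lies in $(\frac14,\frac12)$, outside $\cZ_1=\{\frac14\}$, and is not attained
at the lower endpoint of $e_1$.
\end{Remark}

We can now state the computable enclosure of \cite[Rem.~6]{BBP26}.

\begin{Corollary}
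Let $a$ be the minimum of $1$ and all real roots of the polynomials
$V_{k+1}(\cdot,\bg_k^-)$, $0\le k\le N$. Let $b$ be the maximum of $1$ and all
real roots of $V_{N+1}(\cdot,\bg^+)$. Then $a>0$, and every real eigenvalue of
$\mathcal P^{-1}\mathcal A$ lies in $[a,b]$.
\end{Corollary}

\begin{proof}
Since $a\in\cZ_{N+1}\cup\{1\}$, by Theorem~\ref{thm:real} it suffices to show
that $\cZ_{N+1}\subset[a,b]$. If $\max\cZ_{N+1}>1$, apply Theorem~\ref{thm:max}
with $k=N$. If $\xi=\min\cZ_{N+1}<1$, apply Theorem~\ref{thm:min} with the
least $k$ such that $\xi\in\cZ_{k+1}$.
\end{proof}

\section{Conclusions}
\label{sec:conc}

The bounds of \cite{BBP26} follow from two facts about the eigenvalue problem
\eqref{eig}. For $\lambda\ne1$, rescaling and sorting the blocks by parity
turns it into a two-block problem, so a quadratic governs the non-real
eigenvalues for every $N$. On the real axis, its block pivots are enclosed by
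the scalar recurrence \eqref{q}, which is monotone in each parameter to the
right and to the left of $1$ and all the earlier roots. The first fact also
gives the eigenvector-independent radius of Remark~\ref{rem:radius}, and the
second explains why the parameters alternate at the lower end of the spectrum:
the factor $t-1$ is negative there.

\end{document}
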